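# Relaxation Gaps of Weakly Coupled Dynamic Programs Whose Subproblems Can Wait

Claude

*Autonomous unpublished manuscript*

We study how far the Lagrangian and linear programming (LP) based relaxations of a weakly coupled dynamic program can lie above the optimal value when the number of linking constraints is unrestricted. We assume finite subproblems with independent initial states, nonnegative rewards, and packing constraints. We also assume that a subproblem can wait in its current state for the resources it needs. Suppose that an action uses at most a fraction $1/W$ of each capacity, for an integer $W\ge2$, and that these fractions sum to at most $\Lambda\ge1$. In the long-run average limit, we prove that both relaxations are within a factor $O(\Lambda^{1/(W-1)})$ of the optimum and have relative gap $O(\sqrt{\ln(\Lambda W)/W})$. These are the orders known for static packing integer programs. They do not depend on the transition probabilities or on the numbers of subproblems, constraints, and states. The exponent $1/(W-1)$ is best possible for both relaxations. At a fixed discount factor no such ratio holds. There we prove instead that subproblem policies that are feasible in expectation in each period can be carried out feasibly with expected slowdown $O(\Lambda^{1/(W-1)})$.

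*Subject classifications:* dynamic programming/optimal control: approximate dynamic programming, Lagrangian relaxation, average reward; probability: reversibility.

## 1. Motivation

The LP relaxation of a packing integer program does not deteriorate as the program grows. Scale each capacity to one. Suppose that every coefficient is at most $1/W$, for an integer $W\ge2$, and that every column sums to at most $\Lambda\ge1$. Then the optimal values of the 0–1 program and its relaxation satisfy

$$z_{IP}\le z_{LP}\le O\big(\Lambda^{1/(W-1)}\big)\,z_{IP},\qquad z_{IP}\ge\Big(1-O\big(\sqrt{\ln(\Lambda W)/W}\big)\Big)z_{LP}.\tag{1}$$

These bounds are due to Chekuri et al. (2020). Bansal et al. (2012) give related bounds in terms of the number of nonzeros per column.

A weakly coupled dynamic program replaces each variable by a Markov decision process. Adelman and Mersereau (2008) proved that its optimal value, its LP-based bound, and its Lagrangian bound satisfy $H\le H^{LP}\le H^\lambda$. They also asked whether static estimates of the relaxation gap carry over. They gave a counterexample, together with estimates involving the variation of the best one-period reward across states. That variation can be of the same order as the reward itself.

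Brown and Zhang (2023) later bounded the difference between the two relaxations. The distance to the optimum has mostly been studied for a fixed set of constraints whose capacities grow with the number $I$ of subproblems, as in Brown and Smith (2020). For average reward, Zhang et al. (2025) obtain a gap of order $1/\sqrt I$ per subproblem under a mixing assumption, and Hong et al. (2026) give conditions for order $1/I$. Constant-factor guarantees are known for classes of bandit problems with a limit on the number of plays (Farias and Madan 2011, Guha and Munagala 2013).

These guarantees do not address systems in which the constraints are as numerous as the subproblems and each subproblem moves among the constraints as its state changes. Chandrasekaran (2026) points out that this scaling is natural in freight, and that the Lagrangian gap per subproblem need not vanish under it.

We show that (1) extends to arbitrary dynamics under one structural condition: a subproblem that is refused a resource can wait for it. Examples include:

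- **Bandit-like problems.** A passive arm keeps its state, and an active arm consumes state-dependent amounts of resources. The experiments of Adelman and Mersereau (2008) are of this kind.
- **Maintenance.** Machines deteriorate while they run. A failed machine waits for the crews and tools that its failure requires.
- **Processing networks.** Jobs, patients, or vehicles follow controlled random routes, and an operation may need several resources at once.

For packing constraints, nonnegative rewards, and independent initial states, we obtain

- both bounds in (1) for the long-run average reward, with no mixing, unichain, or nondegeneracy assumption (Theorem 1);
- a long-run ratio of $O(\Delta^2)$ with no restriction on coefficient sizes, provided that each action is feasible alone and enters at most $\Delta$ constraints (Corollary 1);
- a way to carry out policies that are feasible in expectation with expected slowdown $O(\Lambda^{1/(W-1)})$, which bounds the time-dependent Lagrangian relaxation by the optimal value at a larger discount factor (Theorem 2 and Corollary 2);
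- the exact order $\Theta(\Delta^{1/m})$ of the worst long-run ratio of either relaxation, for 0–1 constraints with a fixed capacity $m$ (Theorem 3).

We know of no earlier bounds for this class that are uniform in both the number $N$ of constraints and the dynamics. Two obvious policies show the difficulty. One can run independent subproblem policies in step and halt all of them whenever a constraint is overloaded. This preserves independence, but overloads are rare only if capacities grow like $\ln N$. Alternatively, one can halt only the subproblems involved. This makes them dependent, and without mixing the dependence can accumulate indefinitely. We halt them by a reversible rule, so that the joint law remains known exactly at all times.

The method has several antecedents. Reversibility and insensitivity come from product-form networks (Kelly 1979, Bonald and Proutière 2003). Shah et al. (2014) emulate such a network to schedule a switched network, and Banerjee et al. (2022) use product form to round a relaxation for vehicle sharing. Hong et al. (2023) guide bandit arms by simulated copies. For deterministic packet routing, Leighton et al. (1994) removed the logarithmic loss of simple random delays. The hierarchy of reversible exchanges in §3 is, to our knowledge, new. It respects hard constraints in discrete time, allows several resources per action, and wastes almost no capacity when $W$ is large.

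## 2. Weakly Coupled Dynamic Programs with Waiting

### 2.1. Model and Notation

Subproblem $i\in\{1,\dots,I\}$ has finite state and action sets, rewards $r_i(s_i,a_i)$, and consumption vectors $\mathbf D_i(s_i,a_i)\in\mathbb R^N$. Given the actions, the subproblems make independent Markov transitions. In every period the actions must satisfy

$$\sum_{i=1}^I\mathbf D_i(s_i,a_i)\le\mathbf b.$$

We refer to these $N$ constraints as *rows*. An action is *free* if its consumption is zero.

**Assumption 1.** Rewards and consumptions are nonnegative, $\mathbf b>0$, and the initial states are independent. Every state that has a nonfree action also has a *waiting action*, which is free and leaves the state unchanged.

For each row $n$, fix $\hat b_n\ge b_n$ such that any total consumption strictly below $\hat b_n$ satisfies the row. One can always take $\hat b_n=b_n$. With integer data one can take $\hat b_n=b_n+1$. The *usage* of row $n$ by a state-action pair is $u_n=D_{in}(s_i,a_i)/\hat b_n$. Our two parameters are an integer $W\ge2$ and a number $\Lambda\ge1$ such that every state-action pair satisfies

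$$u_n\le1/W\quad\text{for all }n,\qquad\sum_{n=1}^Nu_n\le\Lambda.\tag{2}$$

For example, suppose that the coefficients are 0 or 1, the capacities are integers no smaller than $m$, and each action enters at most $\Delta$ rows. Then (2) holds with $W=m+1$ and $\Lambda=\Delta$.

### 2.2. The Relaxations

Rewards in period $t\ge1$ are discounted by $\beta^{t-1}$. Let $H_\beta$ be the optimal expected value.

The LP-based bound $H^{LP}_\beta$ is the least expected value, at the initial state, of a separable function $V(s)=\sum_iV_i(s_i)$ satisfying

$$V(s)\ge\sum_ir_i(s_i,a_i)+\beta E[V(s')\mid s,a]\quad\text{for all feasible }(s,a).\tag{3}$$

The Lagrangian bound, with the best constant multipliers, is

$$H^\lambda_\beta=\max\Big\{\sum_{i,s,a}r_i(s,a)x_i(s,a):\ \sum_{i,s,a}\mathbf D_i(s,a)x_i(s,a)\le\frac{\mathbf b}{1-\beta}\Big\},\tag{4}$$

where $x_i$ ranges over the discounted occupation measures of subproblem $i$. Adelman and Mersereau (2008, §2.3, Proposition 4, and Corollary 1) establish this dual form and the ordering $H_\beta\le H^{LP}_\beta\le H^\lambda_\beta$.

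Define

$$g=\lim_{\beta\uparrow1}(1-\beta)H_\beta,\qquad g^{LP}=\limsup_{\beta\uparrow1}(1-\beta)H^{LP}_\beta,\qquad g^\lambda=\limsup_{\beta\uparrow1}(1-\beta)H^\lambda_\beta.$$

The first limit exists and is the optimal long-run average reward (Puterman 1994). We have $g\le g^{LP}\le g^\lambda$.

### 2.3. Plans and Their Execution

A *plan* for subproblem $i$ is a policy for that subproblem in isolation, possibly randomized and history dependent. It generates a random *path* $\omega_i=(\omega_i(1),\omega_i(2),\dots)$ of state-action pairs, which we call *steps*. Different subproblems have independent paths.

All our policies *execute* plans, in the following sense. A subproblem performs its steps in order, at most one per period, and step $t+1$ becomes known once step $t$ has been performed. A free step is performed as soon as it is next. Before any other step, the subproblem waits until the controller permits it to proceed. These inserted waits are not part of the history on which the plan acts.

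We may therefore regard the paths as drawn in advance and disclosed one step at a time. Such a policy is feasible if, in each period, the permitted steps have total usage below one on every row.

## 3. Resolving Overloads Reversibly

In this section each subproblem is represented by a *token*. Token $i$ has a finite state set $E_i$ and a transition kernel $Q_i$ with invariant distribution $q_i$. Each state has a usage vector satisfying (2). For some $\mu\in(0,1)$, we assume

$$\sum_i\sum_{z\in E_i}q_i(z)\,u_n(i,z)\le\mu\quad\text{for all }n.\tag{5}$$

A token must be *served* in its current state before it makes a transition. In §4, serving a token will mean performing a step.

When a row is overloaded, some tokens are frozen inside a larger object. That object requests service for them, one at a time, in periods set aside for the purpose. Overloads among such objects are treated in the same way, one level higher. Frozen objects are released at exactly the rate that balances their capture.

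### 3.1. Objects and Configurations

Fix integers $h\ge2$ and $2\le k\le W$, and put

$$\gamma=\prod_{j=0}^{k-1}(1-j/W)^{-1}.$$

We define *objects* recursively. Each object $o$ has a level, a weight $w(o)$, and a *request*, which is a token in a given state. The usage $u_n(o)$ is that of the request.

An object of level 0 is a pair $(i,z)$ with $z\in E_i$. Its weight is $q_i(z)$, and it is its own request.

A *batch* for row $n$ is a sequence $X$ of at least $k$ objects of one level, each with positive usage of row $n$. Its *factor* is

$$\psi_n(X)=\gamma\prod_{o\in X}u_n(o).$$

An object of level $\ell+1$ consists of

- a row $n$ and a *color* in $\{1,\dots,h\}$;
- a nonempty sequence of batches of level-$\ell$ objects for row $n$, whose entries, read in order, are its *members*;
- a *pointer* to one of the members.

Its request is the request of the member under the pointer. Its weight is the product of its batch factors and the weights of its members. The weight does not depend on the object's own pointer.

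Let $|o|$ be the number of tokens in $o$, counted with multiplicity. An object is *proper* if no token index occurs in it twice. A level-$\ell$ object has $|o|\ge2^\ell$, so proper objects have level at most $L=\lfloor\log_2I\rfloor$. The *leading token* of an object is found by repeatedly taking the first member.

A *configuration* on $B\subseteq\{1,\dots,I\}$ is a set of proper objects whose token indices partition $B$. These objects are *live*, and all objects nested inside them are *frozen*. The weight of a configuration is the product of the weights of its live objects. Let $Z(B)$ be the total weight of the configurations on $B$, with $Z(\emptyset)=1$. Let $\pi$ be the distribution on configurations on $\{1,\dots,I\}$ that is proportional to weight.

### 3.2. The Dynamics

Every period has a level, and every period of level below $L$ has a color. A level-0 *block* is one period of level 0. A level-$(\ell+1)$ block consists of $h$ level-$\ell$ blocks followed by one period of level $\ell+1$. Its $h$ periods of level $\ell$ receive the colors $1,\dots,h$. The calendar repeats level-$L$ blocks.

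We use two properties of this calendar. Any two level-$\ell$ periods of the same color are separated by a level-$(\ell+1)$ period. In every initial segment, at least a fraction $1-1/h$ of the periods have level 0.

A period of level $\ell$ has three stages.

1. **Exchange.** If $\ell<L$, apply the exchange below to rows $1,\dots,N$ in turn.
2. **Service.** Serve the request of each live level-$\ell$ object, unless it has already been served.
3. **Advance.** If $\ell=0$, each live token makes an independent $Q_i$-transition and becomes unserved. If $\ell>0$, each live level-$\ell$ object moves its pointer to the next member, cyclically.

Consider the exchange for row $n$. Let $\mathcal S$ be the current set of live level-$\ell$ objects, with total usage $u_n(\mathcal S)$. Call a live level-$(\ell+1)$ object *docked* if it has row $n$, has the color of the period, and points to its first member. The *front* is the docked object whose leading token has the least index.

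**Capture.** Suppose that $u_n(\mathcal S)\ge1$. Draw objects from $\mathcal S$ without replacement, each time with probability proportional to $u_n$. Stop as soon as at least $k$ have been drawn and the remaining usage is below one. Append the resulting batch $X$ to the front. If nothing is docked, create a docked object whose only batch is $X$.

Write $\phi_n(X\mid\mathcal S)$ for the probability of drawing $X$, and set it to zero when $u_n(\mathcal S)<1$. Before draw $j$, the remaining usage is at least $1-(j-1)/W>0$ if $j\le k$, and at least one if $j>k$. The procedure is therefore well defined, and

$$\phi_n(X\mid\mathcal S)\le\psi_n(X).\tag{6}$$

**Release.** Suppose that $u_n(\mathcal S)<1$. Nothing happens unless there is a front that either has at least two batches or is the only docked object. In that case, let $X$ be its last batch. With probability

$$\phi_n(X\mid\mathcal S\cup X)\big/\psi_n(X),$$

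remove $X$ from the front and make its entries live. Delete the front if it is now empty. By (6), the displayed ratio is at most one.

### 3.3. Feasibility and Stationarity

**Lemma 1.** *Start from any configuration in which all frozen tokens count as served. In every period, the newly served tokens have total usage below one on every row. A token makes a transition only after it has been served.*

**Proof.** The second statement follows from the order of the stages. In a level-$L$ period there is at most one live level-$L$ object, so the first statement follows from (2). Let $\ell<L$.

We claim that at the start of an exchange, the requests of all members of a docked object $O$ have been served. If no earlier exchange created $O$ or changed its batches, then its tokens have been frozen from the start, and the claim holds.

Otherwise, consider the last exchange that did so. It took place in an earlier level-$\ell$ period of the same color, and it left the pointer at the first member. At least one level-$(\ell+1)$ period has occurred since. Only exchanges in level-$(\ell+1)$ periods can freeze or release $O$. Because $O$ is live now, it was live at the advance stage of the latest such period.

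The pointer has thus moved at least once and is back at the first member, so it has passed every member. It passes a member only after that member's request has been served. The members have been frozen throughout, so their requests are unchanged and remain served. This proves the claim.

Now take an object that is live at the service stage and has an unserved request. By the claim, it was not released in this period. Hence it was live throughout the exchange stage. For each row $n$, the live level-$\ell$ objects have usage below one either just before or just after the exchange for that row. The unserved requests therefore have usage below one on every row. ∎

**Lemma 2.** *Every exchange and every advance preserves $\pi$.*

**Proof.** Suppose that capturing $X$ from $\mathcal S$ takes a configuration $\sigma$ to $\sigma'$. In $\sigma'$ the live usage of the row is below one, and $X$ is the last batch of the front. That front has at least two batches or is the only docked object. Releasing $X$ therefore restores $\sigma$. Conversely, every release of positive probability is undone by capturing the same batch.

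Since $\pi(\sigma')=\psi_n(X)\pi(\sigma)$, we have

$$\pi(\sigma)\,\phi_n(X\mid\mathcal S)=\pi(\sigma')\,\frac{\phi_n(X\mid\mathcal S)}{\psi_n(X)}.$$

This is detailed balance for the exchange.

An advance at a positive level permutes the configurations and preserves their weights. Under $\pi$, given the live objects of positive level, the live tokens are independent with laws $q_i$. An advance at level 0 preserves these laws. ∎

### 3.4. The Probability of Being Frozen

Let $c_j$ be the sum of $\gamma^{\,\text{number of batches}}$ over all ways to cut $j$ ordered members into batches of size at least $k$. As formal power series,

$$F(v):=\sum_{j\ge k}c_jv^j=\frac{y(v)}{1-y(v)},\qquad y(v)=\frac{\gamma v^k}{1-v}.$$

The term $\gamma\mu^k$ is the tail bound of Schmidt et al. (1995) for the probability of an overload. Define

$$f=h\Lambda\sum_{j\ge k}j^3c_j\,\mu^{j-1}.\tag{7}$$

**Lemma 3.** *Suppose that $f<1$. For every level $\ell$ and every pair $(i,z)$,*

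$$\sum_{o\text{ of level }\ell\text{ containing }(i,z)}|o|\,w(o)\le f^\ell q_i(z).\tag{8}$$

*Moreover, $\theta_i:=\pi(i\text{ is live})$ is at least $1-f$, and*

$$\pi(i\text{ is live in state }z)=\theta_iq_i(z),\qquad\pi(i\text{ is frozen in state }z)\le\frac f{1-f}\,\theta_iq_i(z).\tag{9}$$

**Proof.** Sums over objects include improper ones. We show by induction that

$$\sum_{o\text{ of level }\ell}|o|\,w(o)\,u_n(o)\le\mu\quad\text{for all }n.\tag{10}$$

For $\ell=0$ this is (5). Assume (10), and fix a level-$\ell$ object $o$.

An object $O$ with members $o_1,\dots,o_j$ has $|O|\le j\prod_t|o_t|$. To build such an object with $o$ as a member, choose its row, its color, and its division into batches. Then choose one of $j$ places for $o$, one of $j$ places for the pointer, and the other $j-1$ members. Applying (10) to each of these other members gives

$$\sum_{O\text{ with member }o}|O|\,w(O)\le|o|\,w(o)\,h\sum_nu_n(o)\sum_jj^3c_j\mu^{j-1}\le f\,|o|\,w(o).\tag{11}$$

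The usage of $O$ is that of one of its members. Multiplying (11) by the usage of a given row by $o$, and summing over $o$, therefore proves (10) at level $\ell+1$. Iterating (11) proves (8).

For $i\in B$, the configurations on $B$ in which $i$ is live in state $z$ have total weight $q_i(z)Z(B\setminus\{i\})$. Thus $Z$ is nondecreasing under inclusion. With $B=\{1,\dots,I\}$, we also obtain $\theta_i=Z(B\setminus\{i\})/Z(B)$ and the first part of (9).

A proper object $O$ containing token $i$ is live with probability

$$w(O)\,Z(B\setminus\{\text{tokens of }O\})/Z(B)\le w(O)\,\theta_i.$$

Summing over objects of positive level and using (8) gives the second part of (9). Summing both parts over $z$ gives $1\le\theta_i/(1-f)$. ∎

### 3.5. Choosing the Parameters

Put $\mu_0=\Lambda^{-1/(W-1)}/352$ and $\eta=4\sqrt{\ln(\Lambda W)/W}$.

**Lemma 4.** *(i) If $k=W$, $h=2$, and $\mu\le\mu_0$, then $f\le\mu/(4\mu_0)$.*

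*(ii) If $\eta\le1/4$, $k=\lceil\eta W/2\rceil$, $h=\lceil1/\eta\rceil$, and $\mu=e^{-2\eta}$, then $2\le k\le W$ and $f\le\eta/2$.*

**Proof.** (i) Here $\gamma=W^W/W!\le e^{W-1}$. Hence $y(1/4)\le(e/4)^{W-1}/3\le1/4$, and $F(1/4)\le1/3$. Since $j^3\le8^{j-1}$,

$$f\le2\Lambda\sum_{j\ge W}c_j4^{-(j-1)}(32\mu)^{j-1}\le\frac83\Lambda(32\mu)^{W-1}=\frac83\Big(\frac\mu{11\mu_0}\Big)^{W-1}\le\frac\mu{4\mu_0}.$$

(ii) We have $3/\sqrt W\le\eta\le1/4$, so $2\le k\le W$. The inequality $-\ln(1-x)\le2x$ on $[0,1/2]$ gives $\ln\gamma\le k(k-1)/W\le k\eta/2$. Therefore

$$y(e^{-\eta})\le\frac2\eta\,e^{-k\eta/2}\le\frac2\eta\,(\Lambda W)^{-4}\le\frac12,$$

and $F(e^{-\eta})\le4\eta^{-1}(\Lambda W)^{-4}$. Using $j^3e^{-\eta j}\le(3/(e\eta))^3$ and $h\le2/\eta$, we obtain

$$f\le\frac{2\Lambda}\eta\,e^{2\eta}\Big(\frac3{e\eta}\Big)^3F(e^{-\eta})\le30\,\eta^{-5}W^{-4}\le\frac\eta2.$$

The last step uses $\eta^{-6}\le W^3/729$. ∎

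## 4. Bounds on the Relaxation Gaps

### 4.1. Gap Between $g^\lambda$ and $g$

Our main result is the dynamic version of (1).

**Theorem 1.** *Under Assumption 1 and condition (2),*

$$g\le g^{LP}\le g^\lambda\le1408\,\Lambda^{1/(W-1)}\,g$$

*and*

$$g\ge\Big(1-16\sqrt{\ln(\Lambda W)/W}\Big)\,g^\lambda.$$

**Proof.** We show that any choice of $k,h,\mu$ with $f\le1/2$ gives

$$g\ge\mu\,(1-1/h)(1-2f)\,g^\lambda.\tag{12}$$

With $\mu=\mu_0$, Lemma 4(i) then gives $g\ge\mu_0g^\lambda/4$. If $\eta\le1/4$, Lemma 4(ii) gives $g\ge e^{-2\eta}(1-\eta)^2g^\lambda\ge(1-4\eta)g^\lambda$. If $\eta>1/4$, the second assertion is trivial.

*The tokens.* Choose a sequence $\beta\uparrow1$ along which $(1-\beta)H^\lambda_\beta\to g^\lambda$. Each optimal $x_i$ in (4) is a mixture of the occupation measures of the finitely many deterministic stationary policies $d$ of subproblem $i$. Pass to a subsequence on which the mixture weights converge, say to $\xi_i(d)$.

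Under $d$, the normalized discounted state distribution converges to the Cesàro limit $\rho_{i,d}$ of the state distributions. This limit is invariant under $d$.

Give token $i$ the states $(d,s)$ and an absorbing idle state $\circ$. State $(d,s)$ has the reward and usage of the step $(s,d(s))$. The kernel $Q_i$ keeps $d$ and moves $s$ according to that step. The idle state has no reward or usage. The distribution

$$q_i(\circ)=1-\mu,\qquad q_i(d,s)=\mu\,\xi_i(d)\,\rho_{i,d}(s)$$

is invariant. Passing to the limit in (4) gives (5). It also gives $\sum_i\bar r_i=\mu g^\lambda$, where $\bar r_i$ is the mean reward under $q_i$.

*The stationary system.* Start the dynamics of §3 from $\pi$. Call a token *real* if it is live initially, and *simulated* otherwise. Credit a token with the reward of its state whenever it makes a transition. By Lemma 2 and (9), the expected credit of token $i$ during $t$ level-0 periods is $t\theta_i\bar r_i$.

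A token makes at most $t$ transitions in these periods, and its successive states form a $Q_i$-chain. By (9) and the invariance of $q_i$, its expected credit on the event that it is simulated is at most $t\theta_i\bar r_if/(1-f)$. The expected credit of all real tokens is therefore at least

$$t\sum_i\theta_i\bar r_i\Big(1-\frac f{1-f}\Big)\ge t(1-2f)\,\mu g^\lambda.\tag{13}$$

*The policy.* Subproblem $i$ uses the following plan. With probability $1-\mu$ it takes only free actions, and we represent it by $\circ$. Otherwise it draws $d$ from $\xi_i$ and follows $d$.

Fix an integer $T$, and draw $U_i$ independently and uniformly from $\{0,\dots,T-1\}$. During the first $IT$ periods, let the subproblems take turns completing their first $U_i$ steps. The token states corresponding to the steps $U_i+1$ are independent, and their laws converge to $q_i$ as $T\to\infty$.

Independently, draw the set of live objects of positive level from its distribution under $\pi$. The tokens inside these objects are simulated. They initially count as served, and their subproblems receive no further permissions. Every other token follows the path of its subproblem from step $U_i+1$ onward. Serving it means performing its current step, unless that step has already been performed.

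The dynamics inspect only current token states, so the policy is nonanticipative. It is feasible by Lemma 1. The law of the token process is within total variation $\epsilon_T\to0$ of the stationary law, and every reward credited to a real token has been collected. By (13) and the calendar, the long-run average reward is at least

$$(1-1/h)(1-2f)\,\mu g^\lambda-\epsilon_T\sum_i\max r_i.$$

Letting $T\to\infty$ proves (12). ∎

Condition (2) excludes actions that take nearly all of a capacity. The next result covers them. An action that violates a row by itself can always be deleted, which changes neither $H_\beta$ nor $H^{LP}_\beta$.

**Corollary 1.** *Suppose that Assumption 1 holds, that $\mathbf D_i(s,a)\le\mathbf b$ for all state-action pairs, and that each $\mathbf D_i(s,a)$ has at most $\Delta\ge1$ nonzero entries. Then $g^\lambda\le1408\,\Delta(12\Delta+1)\,g$.*

**Proof.** Construct the policy of Theorem 1 for capacities $2\mathbf b$, with $W=2$ and $\Lambda=\Delta$. It suffices to split the steps permitted in one period into $12\Delta+1$ sets that are feasible for $\mathbf b$, and to perform these sets in successive periods.

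Scale $\mathbf b$ to one. In each row, at most three of the steps have a coefficient above $1/2$. Call these large. Sort the other steps that use the row by decreasing coefficient, and cut them into consecutive groups of four.

For each of its rows, direct an edge from a step to the other large steps and to the other steps of its group. Out-degrees are at most $6\Delta$, so every subgraph has a vertex of degree at most $12\Delta$. The graph therefore has a proper coloring with $12\Delta+1$ classes.

In any row, a class contains either one large step alone or at most one step from each group. In the latter case, the first group contributes at most $1/2$. Each later group contributes at most a quarter of the total of the preceding group. The class thus consumes at most $1/2+2/4=1$. ∎

### 4.2. Gap Under Discounting

Theorem 1 ignores transient behavior. The next result controls the time of every step of an arbitrary plan. Let $\tau_i(t)$ be the period in which subproblem $i$ performs step $t$.

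**Theorem 2.** *Suppose that Assumption 1 and condition (2) hold, and consider plans satisfying*

$$\sum_i\sum_{t=1}^TE\,\mathbf D_i(\omega_i(t))\le T\,\mathbf b\quad\text{for all }T\ge1.\tag{14}$$

*There is a feasible policy that executes these plans with*

$$E[\tau_i(t)\mid\omega_i]\le Kt\quad\text{for all }i,t,\qquad\text{where }K=60\big\lceil352\,\Lambda^{1/(W-1)}\big\rceil.$$

**Proof.** Use $k=W$ and $h=2$, and put $M_0=\lceil1/\mu_0\rceil$. For integers $T\ge1$ and $j\ge0$, we define *round* $(T,j)$, which attempts the first $T$ steps of every plan.

Let $M=2^jM_0T$. A state of token $i$ is a pair $(\zeta,p)$, where $\zeta$ is a path of length $T$ and $p\in\{1,\dots,M\}$. Its usage is that of step $\zeta(p)$ if $p\le T$, and zero otherwise. Let $P_i$ be the law of the first $T$ steps of plan $i$. A transition increases $p$ by one, except that from $p=M$ it moves to $(\zeta',1)$ with a fresh $\zeta'\sim P_i$.

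The distribution $q_i(\zeta,p)=P_i(\zeta)/M$ is invariant. By (14), it satisfies (5) with $\mu=2^{-j}\mu_0$. Lemma 4(i) gives $f\le2^{-j}/4$.

Start from a fresh sample of $\pi$, with all tokens counted as served. Run the dynamics through $2M$ level-0 periods, which takes at most $4M$ periods. For the first fresh path of token $i$, use the first $T$ steps of its actual path $\omega_i$. All other paths are simulated. Serving the token at position $p\le T$ of the actual path means performing step $p$, unless it has already been performed.

The actual paths are independent and have the required laws, so the token process is stationary. The policy is feasible by Lemma 1. It is nonanticipative because a token reaches position $p$ of its actual path only after the preceding steps have been performed.

A frozen token has nonzero usage, so its position is at most $T$. By (9),

$$\pi(i\text{ is frozen with path }\zeta)\le P_i(\zeta)\,\frac TM\,\frac f{1-f}\le P_i(\zeta)\,\frac{\mu_04^{-j}}3.\tag{15}$$

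Condition on $\omega_i$, and consider any one level-0 advance stage. The event that token $i$ is frozen while still on its initial path is independent of $\omega_i$. By (15), its probability is at most $\mu_04^{-j}/3$. The token process depends on $\omega_i$ only through its first $T$ steps $\zeta$. Dividing (15) by $P_i(\zeta)$ therefore gives the same bound for the conditional probability of being frozen on the actual path.

Over the round, the conditional expected number of advances missed in these two ways is at most $(4/3)M\mu_04^{-j}$. The token needs at most $M+T$ advances to pass step $T$ of its actual path. If it fails to do so, it has missed more than $M-T\ge2M/3$ advances. Markov's inequality gives

$$\Pr(\text{step }T\text{ of }i\text{ is unperformed after the round}\mid\omega_i)\le2\mu_04^{-j}.\tag{16}$$

The policy proceeds in epochs $a=0,1,\dots$. Epoch $a$ runs the rounds $(3^{a-j},j)$ for $j=0,\dots,a$. It lasts at most $12M_03^a$ periods, and so it ends by period $18M_03^a$. The rounds share the actual paths, but we use no independence between rounds.

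Given $t$, choose $a$ with $t\le3^a<3t$. Round $(3^a,j)$ belongs to epoch $a+j$. By (16),

$$E[\tau_i(t)\mid\omega_i]\le18M_03^a\Big(1+\sum_{j\ge0}3^{j+1}\cdot2\mu_04^{-j}\Big)\le54M_0(1+24\mu_0)\,t\le Kt.\qquad∎$$

Let $\hat H_\beta$ be the supremum of the discounted reward over plans whose expected total consumption is at most $\mathbf b$ in every period. This is the primal form of the Lagrangian relaxation with time-dependent multipliers.

**Corollary 2.** *Under Assumption 1 and condition (2), for every $\beta\in(0,1)$,*

$$H_\beta\le\hat H_\beta\le\beta^{-1}H_{\beta^{1/K}}.$$

**Proof.** Given a feasible policy, let each plan choose its period-$t$ action with the same conditional distribution given the subproblem's state. These plans reproduce every subproblem's state-action marginals, which proves the first inequality.

For the second, execute any plans admitted in $\hat H_\beta$ by Theorem 2. Jensen's inequality gives

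$$E\big[\beta^{(\tau_i(t)-1)/K}\,\big|\,\omega_i\big]\ge\beta^t.$$

Multiply by $r_i(\omega_i(t))\ge0$, take expectations, and sum over $i$ and $t$. ∎

### 4.3. Example in Which the LP-Based Bound Attains the Exponent

On static problems the LP-based relaxation is exact (Adelman and Mersereau 2008, §2.5). One might therefore expect it to satisfy a much better guarantee than the Lagrangian relaxation. In the worst case it does not.

**Theorem 3.** *Fix integers $m,\Delta\ge1$. Consider the instances that satisfy Assumption 1, have 0–1 coefficients and all capacities equal to $m$, and have at most $\Delta$ rows per action. Over those with $g>0$,*

$$\frac{\Delta^{1/m}}{6m}\le\sup\frac{g^{LP}}g\le\sup\frac{g^\lambda}g\le1408\,\Delta^{1/m}.$$

**Proof.** The upper bound is Theorem 1 with $W=m+1$. For the lower bound we may assume $\Delta^{1/m}>6m$. By Bertrand's postulate, choose a prime $I$ with $\Delta^{1/m}/2\le I\le\Delta^{1/m}$.

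Index both the subproblems and their states by the field $\mathbb F_I$. Initial states are independent and uniform. A subproblem can wait, earning nothing, or work, earning one and moving to a uniformly random state.

There is one row for each nonconstant polynomial $P$ of degree at most $m$ over $\mathbb F_I$. When subproblem $i$ works in state $s$, it consumes one unit of each row with $P(i)=s$. There are $I^m-1\le\Delta$ such rows.

A nonconstant polynomial of degree at most $m$ takes each value at most $m$ times. Hence any set of subproblems in a common state can work together. Average (3) over the joint states $(s,\dots,s)$, with all subproblems working. By separability, the expected initial value $\bar V$ satisfies $\bar V\ge I+\beta\bar V$. Thus $g^{LP}\ge I$.

By interpolation, any $m+1$ subproblems that are not all in the same state share a row. So if $j$ subproblems work in a period, then either they have a common state or $j\le m$.

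Let $\Phi$ be the sum, over states, of the squared number of subproblems in that state. Removing the $j$ workers lowers $\Phi$ by at least $j^2$ in the first case, and by at least $j$ in the second. Reinserting them one at a time in uniform states raises its expectation by at most $3j$. Consequently, given the current state and action,

$$j+\tfrac12E[\Phi'-\Phi]\le\max\{(5j-j^2)/2,\ 2m\}\le3m,$$

where $\Phi'$ is the value in the next period. Because $\Phi$ is bounded, averaging over time gives $g\le3m$. ∎

### 4.4. Example in Which the Relative Gap Is at Least of Order $1/\sqrt W$

Take $I=2m$ subproblems and one row of capacity $m$. Each subproblem is either requesting or quiet. A requesting subproblem can wait for no reward, or consume one unit and earn one. A quiet subproblem has a single free action with no reward. Initially, and after every action other than waiting, the state is chosen by a fair coin.

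Averaging (3) over the states with exactly $m$ requests, all of them granted, gives $g^{LP}\ge m$.

Consider an optimal stationary policy in its limiting stationary law. Let $X$ be the number of requests, and let $Y\le\min(X,m)$ be the number granted. Then $R=2m-X+Y$ coins are tossed. Stationarity gives $ER=2EY=2g$, and hence $EX=2m-g$. Therefore

$$E|X-m|=E(X-m)+2E(m-X)^+\le3(m-g).$$

A sum of $R$ fair 0–1 coins has mean absolute deviation at least $\sqrt{R/12}$ about any point. This follows from symmetry and Hölder's inequality applied to the second and fourth moments. Since $R\le2m$, stationarity gives

$$E|X-m|\ge ER/\sqrt{24m}=g/\sqrt{6m}.$$

It follows that $g^{LP}\ge(1+1/(8\sqrt m))\,g$. Here $W=m+1$ and $\Lambda=1$, so the second bound of Theorem 1 is tight up to its logarithmic factor.

### 4.5. Examples in Which the Ratio Is Unbounded

*Waiting cannot be dropped.* Take $N$ rows of capacity $m$ and $I=Nm$ subproblems. The state of a subproblem names the one row it needs, and is initially uniform. Working consumes one unit, earns one, and redraws the state uniformly. The only alternative is to shut down permanently.

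Averaging (3) over the assignments with exactly $m$ subproblems per row gives $g^{LP}\ge Nm$. While more than $m$ subproblems survive, each period forces a shutdown with probability bounded away from zero. Hence $g\le m$. The ratio is at least $N$, although $\Lambda=1$ and $W=m+1$ is arbitrary.

*The discount factor must change in Corollary 2.* Fix $\beta$, and take $I$ subproblems and $I$ rows of capacity one. Each subproblem must perform $T$ operations and may wait between them. An operation needs one unit of a uniformly random row, drawn when the operation becomes next. The only reward is one unit for the last operation.

The plans that never wait give $\hat H_\beta\ge I\beta^{T-1}$. Averaging (3) over random permutations of the rows, at each of the $T$ stages, gives $H^{LP}_\beta\ge I\beta^{T-1}$.

Fix an integer $v$. If two given subproblems both finish by period $T+v$, then they wait at most $2v$ times in total. They therefore work together in at least $T-1-2v$ of the first $T-1$ periods. After each such period they need the same row with conditional probability $1/I$, which forces a wait. The probability that both finish by period $T+v$ thus tends to zero as $T\to\infty$.

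It follows that $\limsup_{T\to\infty}H_\beta/\beta^{T-1}\le1+I\beta^v$ for every $v$. The ratios $\hat H_\beta/H_\beta$ and $H^{LP}_\beta/H_\beta$ therefore approach $I$, although Assumption 1 holds with $W=2$ and $\Lambda=1$.

## 5. Computing the Policy

One period of the dynamics in §3 takes a number of arithmetic operations polynomial in $I$ and $N$, apart from the token transitions. The exchanges use only current usage vectors. The one step that involves an exponentially large distribution is drawing the initial configuration.

This can be done with the birth-and-death method for polymer models (Fernández et al. 2001, Chen et al. 2021).

**Proposition 1.** *Suppose that the distributions $q_i$ and the usage vectors are given explicitly, and that $f\le1/4$. A configuration within total variation $\epsilon$ of $\pi$ can be drawn using an expected number of arithmetic operations and random draws that is polynomial in $I$, $N$, $\sum_i|E_i|$, and $\ln(1/\epsilon)$.*

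**Proof.** It suffices to draw the set of live objects of positive level. Its probability is proportional to $\prod_Ow(O)$, over sets of proper objects with disjoint tokens.

This is the reversible law of the following continuous-time process. Each object $O$ of level $1,\dots,L$ is proposed at rate $w(O)$. It is added if it is proper and shares no token with an object already present. Each object present is removed at rate one. By (8), the total proposal rate is at most $I$, and

$$\sum_{O\text{ containing token }i}|O|\,w(O)\le\frac f{1-f}\le\frac13.$$

Couple a copy started from the empty set with a stationary copy. Use common proposals, and common removal clocks for common objects. Let $Y_t$ be the total size of the objects present in exactly one copy. Removals reduce $Y_t$ at expected rate $Y_t$. A proposal can increase it only by sharing a token with one of those objects, so proposals add at expected rate at most $Y_t/3$. Hence $EY_t\le Ie^{-2t/3}$, and it suffices to run until $t=\frac32\ln(I/\epsilon)$.

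It remains to generate proposals. We may omit objects that have more than $I$ members at any level of nesting, because they are improper. Let $w_\ell(e)$ be the total weight of the remaining level-$\ell$ objects with request $e$, and put $\mu_{\ell n}=\sum_ew_\ell(e)u_n(e)$. Then $w_0(i,z)=q_i(z)$ and

$$w_{\ell+1}(e)=h\,w_\ell(e)\sum_nu_n(e)\sum_{j=k}^Ij\,c_j\,\mu_{\ell n}^{\,j-1}.\tag{17}$$

These quantities, and the coefficients $c_j$, can be tabulated with polynomially many operations.

To draw a level-$(\ell+1)$ object with request $e$, choose $(n,j)$ in proportion to its term in (17). Choose the color and pointer uniformly, and choose the division into batches in proportion to its term in $c_j$. Give the member under the pointer the request $e$. Give the other members independent requests $e'$, with probabilities proportional to $w_\ell(e')u_n(e')$. Continue downward level by level, and discard the proposal as soon as one level contains more than $I$ objects. ∎

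## 6. Concluding Remarks

When subproblems can wait, the long-run guarantees for weakly coupled packing problems have the same order as the known guarantees for static packing. The parameters $W$ and $\Lambda$ can be read from the linking constraints, and no analysis of the subproblem dynamics is needed. Both $g$ and $g^{LP}$ depend on the constraints only through the feasible action sets. The guarantee for the LP-based relaxation therefore holds with the parameters of any equivalent formulation that satisfies Assumption 1 and (2). Theorem 3 shows that the extra effort of solving that relaxation does not improve the worst-case exponent.

We have not optimized the constants, and they are too large to serve as numerical certificates on small instances. Two questions of order also remain. For unrestricted coefficient sizes, the worst long-run ratio lies between the order $\Delta$ of Theorem 3 and the order $\Delta^2$ of Corollary 1. For bounded $\Lambda$, we do not know whether the factor $\sqrt{\ln W}$ in Theorem 1 is necessary.
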